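# Sixth-Order Nonlinearity and Optimal Motion Estimation in a Gaussian World

Claude

*Autonomous unpublished manuscript*

Motion detectors are often classified by their order, the number of photoreceptor signals that they multiply together. We ask what order is needed to reach the physical limit to precision. We use the model of Potters and Bialek, in which a Gaussian scene undergoes Brownian motion and is seen in white noise by $N$ photoreceptors. The contrast spectrum and correlation time are taken to be continuous and positive, and the task is to estimate a smoothed velocity from a fixed time window as $N\to\infty$. The best correlator joining receptors at most $n$ apart has mean-square error of order $N^{-2n/(2n+3)}$. With unlimited range the error is an explicit constant times $(\log N/\log\log N)^3/N$. Fourth order achieves the rate $1/N$, but cannot achieve the optimal coefficient. Sixth order is asymptotically as good as the Bayes estimator, at every signal-to-noise ratio. The obstruction at fourth order also gives a prediction for the response to two superposed scenes.

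## 1 Introduction

A gust of wind turns a fly, and the image slides across thousands of photoreceptors at once. Each receptor is noisy, but all of them see the same rotation, so a larger eye should give a better estimate. Whether it does depends on the computation behind the eye. If every detector makes the same systematic error, pooling their outputs will not remove it.

### 1.1 Physical limits and the order of a computation

The classical motion detector is the correlator, which multiplies two receptor signals [1]. It is the lowest useful term in a Volterra series [2]. Potters and Bialek [3] derived it as the leading term of the optimal estimator at low signal-to-noise ratio (SNR), and found that the full optimal estimator contains terms of every even order.

They also showed that a fixed correlator with non-zero temporal support has a noise component that does not decrease with the number $N$ of receptors. The optimal error should fall as $1/N$, and they attributed the difference to the higher terms of the series.

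### 1.2 Choosing a problem

How many orders are really needed? Truncating the series does not answer this, because a detector of limited order can choose its kernels to suit that order and the size of the eye. We therefore optimize over all polynomials of a given degree.

For a large eye, under the assumptions of Section 3.1, the answer is six. Second order loses a power of a logarithm, and fourth order loses a constant factor. This factor grows in proportion to the diffusion constant of the motion when that constant is large. The precise statements are in Section 3.2.

### 1.3 Relation to previous work

The closest result is the noise floor in Section 4.2.3 of Ref. [3]. It concerns the zero-frequency noise of a kernel held fixed as $N$ grows, so there is no conflict with our rates.

Fitzgerald and coworkers showed that symmetries of the stimulus ensemble determine which higher-order correlations carry motion signals [4], and that such correlations improve estimates for naturalistic scenes [5]. Sinha, Bialek and de Ruyter van Steveninck constructed the optimal local estimator from measurements in a natural environment [6]; Ref. [7] is a recent review. That suboptimal inference can dominate sensory noise is also a theme of Ref. [8]. We know of no earlier determination of the best precision available to a motion estimator of given order as the eye grows.

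Several tools are borrowed:

- Minimizing Bayes risk over polynomials of bounded degree is the viewpoint of Schramm and Wein [9].
- The physical limit below is the usual Fisher information bound, in the Bayesian form of Van Trees [10].
- Our best correlator uses the minimum-variance kernel for estimating a derivative [11].
- We use Wiener chaos [12] for systematic errors and the Hoeffding decomposition [13] for random errors.

## 2 A Simple Example

This section is motivation only. Suppose that two frames differ by a displacement $x$. Their suitably filtered cross-correlation $z(y)$ is a band-limited, noisy version of $\delta(y-x)$, and it is quadratic in the receptor signals. Choose an even, localized, band-limited function $r$ with $r(0)=1$, and form

$$
\ell=\int y\,z(y)\,dy,\qquad Q=\iint y\,r(y-y')z(y)z(y')\,dy\,dy',\qquad P=\iint r(y-y')z(y)z(y')\,dy\,dy'.
$$

Without noise, $\ell=Q=x$ and $P=1$. This gives three estimates of $x$. A small perturbation $dz$ changes each by $\int H(y)\,dz(y)\,dy$, with the following weights.

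| Estimate | Order in receptor signals | $H(y)$ |
|---|---|---|
| $\ell$ | 2 | $y$ |
| $Q$ | 4 | $(y+x)\,r(y-x)$ |
| $Q+\ell\,(1-P)$ | 6 | $(y-x)\,r(y-x)$ |

The first collects noise from all distances and must be cut off. The second is localized, but its noise grows with the displacement. The third is an arbitrary odd filter centered on the true displacement, so it can be matched to the signal and noise spectra. The noisy quantity $\ell$ is harmless there, since it multiplies something that vanishes on clean data.

We must now carry this out in continuous time, and show that no other polynomial does better.

## 3 Polynomial Motion Estimation

### 3.1 The model

We take the Gaussian model of Ref. [3], Section 3.4, with a cutoff at the Nyquist frequency. The eye is a ring of $N$ receptors, with $N$ odd. The receptor spacing and noise intensity are set to one. The outputs are

$$U(x,t)=N^{-1/2}\sum_k U_k(t)e^{ikx},\qquad U_{-k}=\bar U_k,\qquad 0\le t\le T.$$

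The mode $k=0$ is independent of everything else and carries no information. For $k\in\mathcal K=\{2\pi j/N:1\le j<N/2\}$,

$$
U_k(t)=C_k(t)e^{ik\theta(t)}+\xi_k(t),\qquad 
\mathbb E\,C_k(t)\bar C_k(s)=K_k(t-s)=S(k)e^{-|t-s|/\tau(k)}. \tag{1}
$$

The contrasts $C_k$ and unit white noises $\xi_k$ are centered circular complex Gaussian processes. The trajectory $\theta$ is Brownian motion with $\mathbb E\,\theta(t)^2=2Dt$, $D>0$. All are independent. The function $S$ includes the optical blur and the photon rate. **We assume that $S$ and $\tau$ are continuous and strictly positive on $[0,\pi]$**, and extend them evenly.

We want to estimate the smoothed velocity

$$
X(\theta)=\int_0^T\varphi\,d\theta=(\psi,\theta),\qquad \psi=-\dot\varphi,
$$

where $0\ne\varphi\in C_c^\infty(0,T)$ is real and $(\cdot,\cdot)$ is the inner product of $L^2[0,T]$.

An estimator $\Phi$ has *order* $d$ if it is a real polynomial of degree at most $d$ in finitely many measurements $\int f(t)U(x,t)\,dt$, $f\in L^2$. An estimator of order two is a *correlator*. It has *range* $n$ if it multiplies only receptors at most $n$ apart.

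Put $\chi^2=\mathbb E(\Phi-X)^2$. Let $e_d$ be its infimum at order $d$, let $e_{2,n}$ be its infimum over correlators of range $n$, and let $e_\infty$ be its minimum over all measurable estimators. The kernels may depend on $N$ and on the model. Constants $c,C$ are independent of $N$.

### 3.2 The hierarchy of errors

Write $\eta_{ts}=\eta(t)-\eta(s)$ for any function $\eta$. Regard $K_k$ as an operator on $L^2[0,T]$, and put $R_k=1-(1+K_k)^{-1}$. Since $R_k=K_k-K_k(1+K_k)^{-1}K_k$, it has a bounded real symmetric kernel, continuous in $k$. Define

$$
\mathcal Q_k(\eta,\eta')=\int_0^T\!\!\int_0^T\eta_{ts}\,\eta'_{ts}\,K_k(t-s)R_k(t,s)\,dt\,ds,\qquad 
J=\int_0^\pi k^2\mathcal Q_k\,\frac{dk}{2\pi}.
$$

The commutator $[\eta,K_k]$ has kernel $\eta_{ts}K_k(t-s)$, and $(1+K_k)^{-1}[\eta,K_k](1+K_k)^{-1}=[\eta,R_k]$. Hence

$$
\mathcal Q_k(\eta,\eta)=\big\|(1+K_k)^{-1/2}[\eta,K_k](1+K_k)^{-1/2}\big\|_{\rm HS}^2. \tag{2}
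$$

On real functions of mean zero this lies between $c\|\eta\|_2^2$ and $C\|\eta\|_2^2$. So $J$ and $\mathcal Q_0$ are invertible operators on that space, and we can set

$$
\eta^*=J^{-1}\psi,\qquad V=(\psi,\eta^*),\qquad V_0=(\psi,\mathcal Q_0^{-1}\psi).
$$

The numbers $V$ and $V_0$ are positive and do not depend on $D$.

**Theorem.** *Fix $S,\tau,D,T,\varphi$ as above and let $N\to\infty$.*

*(a) For each fixed $n\ge1$,*
$$cN^{-2n/(2n+3)}\le e_{2,n}\le CN^{-2n/(2n+3)}.$$

*(b) For $d=2,3$,*
$$e_d\sim\frac{4V_0}{3\pi^3}\,\frac1N\left(\frac{\log N}{\log\log N}\right)^3 .$$

*(c) For $d=4,5$,*
$$V<\liminf Ne_d\le\limsup Ne_d<\infty.$$
*Both limits lie between $c(1+D)$ and $C(1+D)$, with $c,C>0$ independent of $D$.*

*(d) Sixth order is asymptotically optimal:*
$$e_6\sim e_\infty\sim V/N.$$

The proof occupies the rest of this section and Sections 4 and 5.

### 3.3 Mean response and random error

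Given $\theta$, the $U_k$ are independent Gaussians with covariances $\Sigma_k=1+A_k$, where

$$A_k(t,s)=K_k(t-s)e^{ik\theta_{ts}}.$$

For families $g=(g_k)_{k\in\mathcal K}$ of Hermitian Hilbert–Schmidt operators, define

$$
\langle g,h\rangle=\frac1N\sum_{k\in\mathcal K}{\rm tr}(g_kh_k),\qquad
\langle g,h\rangle_\theta=\frac1N\sum_{k\in\mathcal K}{\rm tr}(g_k\Sigma_kh_k\Sigma_k).
$$

The norms satisfy $\|g\|\le\|g\|_\theta\le C\|g\|$. We specify Hermitian kernels on the triangle $\Omega=\{0<s<t<T\}$, and write $u=t-s$ for the lag. With the convention $g_{-k}=\bar g_k$,

$$\langle g,h\rangle=\frac1N\sum_{k\in\pm\mathcal K}\int_\Omega\bar g_kh_k .$$

If $\Phi$ has order $d$, Wick's theorem gives $\mathbb E[\Phi|\theta]=M(A)$, where $M$ is a polynomial of degree at most $\lfloor d/2\rfloor$. Define the systematic error and the gradient with respect to $\langle\cdot,\cdot\rangle$ by

$$b(\theta)=M(A)-X,\qquad g(\theta)=\nabla M(A).$$

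Differentiating the finite-dimensional Gaussian density in the direction $\Sigma_kg_k\Sigma_k$ gives

$${\rm Cov}\Big(\Phi,\sum_{k\in\mathcal K}U_k^\dagger g_kU_k\,\Big|\,\theta\Big)=\|g\|_\theta^2 .$$

The sum on the left has conditional variance $N\|g\|_\theta^2$. By Cauchy–Schwarz,

$$
\chi^2\ge \mathbb E\,b^2+\frac1N\,\mathbb E\|g\|_\theta^2. \tag{3}
$$

Equality holds for the correlator

$$
\Phi_g=\frac1N\sum_{k\in\mathcal K}\big(U_k^\dagger g_kU_k-{\rm tr}\,g_k\big),\qquad M(A)=\langle g,A\rangle. \tag{4}
$$

For Hilbert–Schmidt $g$ this is defined as a mean-square limit of finite-rank correlators, so we may use it in upper bounds.

### 3.4 The physical limit

Let $\partial_\eta$ be the derivative when $\theta$ is shifted along $\eta$. Put

$$
g^\eta_k=\Sigma_k^{-1}(\partial_\eta A_k)\Sigma_k^{-1},\qquad\text{with kernel}\qquad ik\,\eta_{ts}R_k(t,s)e^{ik\theta_{ts}} .
$$

Its squared norm $\|g^\eta\|_\theta^2=N^{-1}\sum_{\mathcal K}k^2\mathcal Q_k(\eta,\eta)$ is at most $C\|\eta\|_2^2$ and tends to $J(\eta,\eta)$. Write $g^*$ for $g^{\eta^*}$.

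Consider any sequence of polynomial estimators, of any orders, with $N\chi^2$ bounded. By (3), $\mathbb E\,b^2\to0$ and $\mathbb E\|g\|_\theta^2$ is bounded. For smooth $\eta$, Gaussian integration by parts gives

$$
\mathbb E\langle g,g^\eta\rangle_\theta=\mathbb E\,\partial_\eta M(A)=(\psi,\eta)+\frac1{2D}\,\mathbb E\Big[b\int\dot\eta\,d\theta\Big]\longrightarrow(\psi,\eta).
$$

Approximating $\eta^*$ in $L^2$ by smooth functions, we get $\mathbb E\langle g,g^*\rangle_\theta\to V$. Since also $\|g^*\|^2_\theta\to V$,

$$
N\chi^2\ge V+\mathbb E\|g-g^*\|_\theta^2+o(1). \tag{5}
$$

Any finite set of measurements has Gaussian tails, so polynomials are dense among square-integrable functions of the data. Therefore

$$\liminf Ne_\infty\ge V. \tag{6}$$

## 4 Correlators

### 4.1 Systematic error

At order two or three, $M(A)={\rm const}+\langle g,A\rangle$ with $g$ independent of $\theta$. Define the real functions

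$$
a_j(t,s)=\frac1N\sum_{k\in\pm\mathcal K}(ik)^j\,\bar g_k(t,s)K_k(u)e^{-Dk^2u},\qquad
\Psi_j(t,s)=\int_t^T\!dt'\int_0^s\!ds'\,a_j(t',s').
$$

The Wiener chaos expansion of the phase factor is

$$e^{ik\theta_{ts}}=e^{-Dk^2u}\sum_{j\ge0}\frac{(ik)^j}{j!}\,I_j\big(\mathbf 1_{[s,t]}^{\otimes j}\big),$$

where the multiple integrals $I_j$ are mutually orthogonal and $\mathbb E\,I_j(f)^2=j!(2D)^j\|f\|_2^2$ for symmetric $f$. The $j$th term of $M(A)$ is thus $I_j/j!$ applied to the kernel $\Psi_j(\max_i v_i,\min_i v_i)$. Integrating over the other $j-2$ variables gives the exact formula

$$
\mathbb E\,b^2=(\mathbb E\,b)^2+2D\int_0^T\big(\Psi_1(v,v)-\varphi(v)\big)^2dv+\sum_{j\ge2}\frac{(2D)^j}{(j-2)!}\int_\Omega u^{j-2}\Psi_j^2 . \tag{7}
$$

We draw two consequences, writing $\beta=(\mathbb E\,b^2)^{1/2}$. First, for fixed smooth $\eta$ we have $\int_\Omega\eta_{ts}a_1=\int\dot\eta(v)\Psi_1(v,v)\,dv$. Hence

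$$
\int_\Omega\eta_{ts}\,a_1=(\psi,\eta)+O(\beta). \tag{8}
$$

Second, suppose that $\zeta\in C^2(\bar\Omega)$ vanishes for $u\le\gamma$ and obeys $|\partial_t\partial_s\zeta|\le C/u$. Then $\int_\Omega\zeta a_j=-\int_\Omega\Psi_j\,\partial_t\partial_s\zeta$, and Cauchy–Schwarz with (7) gives

$$
\Big|\int_\Omega\zeta\,a_j\Big|\le C^j\sqrt{j!}\;\gamma^{-(j-1)/2}\beta\qquad(j\ge2). \tag{9}
$$

Fix a smooth step function $\sigma$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\gamma\le1$, the conditions on $\zeta$ hold uniformly in $\gamma$ for $\zeta=\eta_{ts}\,\sigma(u/\gamma)f(u)$, whenever $f$ is bounded in $C^2$.

### 4.2 Finite range

For $1\le l\le n$, and $j$ in any set of $n$ positive odd integers, consider the matrix

$$
\Theta_{jl}(u)=\frac1N\sum_{k\in\pm\mathcal K}k^j\sin(lk)\,K_k(u)e^{-Dk^2u}.
$$

It converges in $C^2[0,T]$ to the corresponding matrix of integrals.

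The limit is invertible for every $u$. Indeed, a non-zero combination $p$ of $n$ monomials has at most $n-1$ positive zeros, by Descartes' rule. So some non-zero polynomial $P$ of degree at most $n-1$ makes $p(k)P(\cos k)\ge0$ on $(0,\pi)$. The function $P(\cos k)\sin k$ lies in the span of the $\sin(lk)$, so $p$ cannot be orthogonal to that span with a positive weight. It follows that $\Theta^{-1}$ is bounded in $C^2$ for large $N$.

*Lower bound.* For a correlator of range $n$, $g_k$ is a trigonometric polynomial of degree at most $n$ in $k$. For odd $j$, only its $n$ sine coefficients contribute to $a_j$. Inverting $\Theta$ for $j=3,5,\dots,2n+1$ therefore gives

$$a_1=\sum_{j=3,5,\dots,2n+1}f_j(u)\,a_j ,$$

with $f_j$ bounded in $C^2$ and independent of $g$.

Take $\eta=\psi$ in (8), and split the integral with $\sigma(u/\gamma)$. The short lags contribute at most $C\gamma^{3/2}\|a_1\|_2\le C\gamma^{3/2}\|g\|$. The others contribute at most $C\gamma^{-n}\beta$, by (9). Using (3),

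$$
\|\psi\|_2^2\le C\sqrt{\chi^2}\,\big(\gamma^{3/2}N^{1/2}+\gamma^{-n}\big).
$$

The choice $\gamma=N^{-1/(2n+3)}$ gives the lower bound in (a).

*Upper bound.* Choose $\omega\in C_c^\infty(0,1)$ with integral one and with vanishing moments of orders $1,\dots,n-1$. For small $\gamma$ put

$$W(t,s)=-\gamma^{-2}\varphi(s)\,\dot\omega(u/\gamma).$$

Inverting $\Theta$ for $j=1,3,\dots,2n-1$, we find bounded functions $c_l(u)$ such that the kernel

$$g_k=iW\sum_{l=1}^nc_l(u)\sin(lk)$$

has $a_1=W$ and $a_3=\dots=a_{2n-1}=0$. All even $a_j$ vanish by parity, so $\mathbb E\,b=0$. The correlator (4) has range $n$, and

$$\Psi_1(v,v)=\int\varphi(v-\gamma y)\,\omega(y)\,dy=\varphi(v)+O(\gamma^n).$$

For $j\ge2n+1$, the function $\Psi_j$ is bounded by $C\pi^j$ and vanishes for $u>\gamma$. Thus (7) gives $\beta^2\le C\gamma^{2n}$, while $\|g\|^2\le C\gamma^{-3}$. The same choice of $\gamma$ completes the proof of (a).

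### 4.3 Unlimited range

Let $P_j$ be the orthonormal polynomials for $dk/2\pi$ on $[-\pi,\pi]$. Define

$$
q_m(k)=\sum_{j\le m}P_j'(0)P_j(k),\qquad \kappa_m=q_m'(0)=\int_{-\pi}^\pi q_m^2\,\frac{dk}{2\pi}.
$$

The polynomial $q_m$ is odd, and $\int q_mp\,dk/2\pi=p'(0)$ for every polynomial $p$ of degree at most $m$. Its coefficients are at most $C^m$, and $q_m,q_m'$ are bounded on $[-\pi,\pi]$ by a power of $m$. In the Appendix we show that

$$
\kappa_m\sim\frac{2m^3}{3\pi^3},\qquad 
\frac2{\kappa_mN}\sum_{k\in\mathcal K}q_m(k)^2\,\delta_k\longrightarrow\delta_0\quad\text{weakly}, \tag{10}
$$

when $m\to\infty$ with $m\le\log N$.

Put $L=\log N/\log\log N$. If $m\sim\alpha L$ with $\alpha>0$, then $m!=N^{\alpha+o(1)}$ and $C^m=N^{o(1)}$. Fix a small $\epsilon>0$.

*Upper bound.* Take $m=\lceil(1+\epsilon)L\rceil$ and $\eta=\mathcal Q_0^{-1}\psi$. Set

$$
W=2\eta_{ts}K_0(u)R_0(t,s),\qquad g_k=i\,q_m(k)\,W/K_k(u).
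$$

Then $\int_\Omega W\theta_{ts}=\mathcal Q_0(\eta,\theta)=X$, and

$$M(A)=\int_\Omega W\,\frac1N\sum_{k\in\pm\mathcal K}q_m(k)\sin(k\theta_{ts}).$$

Replace the sum by an integral, and expand the sine to order $m$. This gives

$$
\Big|\frac1N\sum_{k\in\pm\mathcal K}q_m(k)\sin(kx)-x\Big|\le\kappa_m^{1/2}\frac{(\pi|x|)^{m+1}}{(m+1)!}+\frac{m^C(1+|x|)}N .
$$

Since $\mathbb E\,\theta_{ts}^{2m+2}\le C^m(m+1)!$, we obtain $\beta^2=o(1/N)$.

For the random error, write $\mathbb E\|g\|_\theta^2=N^{-1}\sum_{\mathcal K}q_m(k)^2v(k)$. The function $v$ is bounded. As $k\to0$, $\Sigma_k\to1+K_0$ in norm for each path, so $v(k)\to4\mathcal Q_0(\eta,\eta)=4V_0$ by (2). From (10),

$$Ne_2\le(2+o(1))\,\kappa_mV_0. \tag{11}$$

*Lower bound.* Let $\Phi$ have order three. By (11) we may assume that $N\chi^2\le CL^3$, so $\beta\le N^{-1/2+o(1)}$.

We test $g$ against polynomials in $k$. Estimate (9) weakens at short lags, so we use lower degrees there. Fix a smooth non-constant $\eta$, put $\gamma_1=L^{-\epsilon}$ and $\gamma_2=L^{-2}$, and split $\eta_{ts}$ into three parts with associated degrees:

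$$
\begin{aligned}
\zeta_1&=\eta_{ts}\,\sigma(u/\gamma_1), & m_1&=\lfloor(1-2\epsilon)L\rfloor,\\
\zeta_2&=\eta_{ts}\,[\sigma(u/\gamma_2)-\sigma(u/\gamma_1)],\qquad & m_2&=\lfloor L/4\rfloor,\\
\zeta_3&=\eta_{ts}\,[1-\sigma(u/\gamma_2)], & m_3&=1.
\end{aligned}
$$

Let $B=B^1+B^2+B^3$, where

$$B^\nu_k=i\,\zeta_\nu\,K_k(u)e^{-Dk^2u}\,q_{m_\nu}(k)/\kappa_{m_\nu}.$$

Each polynomial $q_m/\kappa_m$ has linear coefficient one. So $\langle g,B\rangle$ is $\int_\Omega\eta_{ts}a_1$ plus a sum of terms $\int_\Omega\zeta_\nu a_j$, with $\nu=1,2$, $3\le j\le m_\nu$, and coefficients at most $C^{m_\nu}$. By (9) these extra terms total at most

$$
\beta\,\big(N^{(1-2\epsilon)(1+\epsilon)/2+o(1)}+N^{3/8+o(1)}\big)=o(1).
$$

Hence $\langle g,B\rangle\to(\psi,\eta)$, by (8). On the other hand, Cauchy–Schwarz and (3) give

$$
\langle g,B\rangle^2\le N\chi^2\;\mathbb E\big\|\Sigma^{-1/2}B\,\Sigma^{-1/2}\big\|^2 .
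$$

Here $\|B^2\|^2\le C\gamma_1^3L^{-3}$ and $\|B^3\|^2\le C\gamma_2^3$ are both $o(L^{-3})$. In $B^1$ we have $\zeta_1\to\eta_{ts}$ in $L^2(\Omega)$, and the sum over $k$ concentrates at zero by (10). By (2), the last expectation is therefore $(1+o(1))\,\mathcal Q_0(\eta,\eta)/(2\kappa_{m_1})$. We conclude that

$$
Ne_3\ge 2\kappa_{m_1}\left(\frac{(\psi,\eta)^2}{\mathcal Q_0(\eta,\eta)}-o(1)\right).
$$

The supremum of the ratio over smooth $\eta$ is $V_0$. Letting $\epsilon\to0$ here and in (11) proves (b).

## 5 Higher Orders

### 5.1 Fourth order is not enough

Let $\theta'$ be an independent copy of $\theta$. Put $\vartheta=\theta'-\theta$ and $A'=A(\theta')$. Define

$$
Y(\vartheta)=\int_0^\pi\frac{dk}{2\pi}\int_0^T\!\!\int_0^T k\,\eta^*_{ts}\,K_k(t-s)R_k(t,s)\sin(k\vartheta_{ts})\,dt\,ds,\qquad \Gamma=X(\vartheta)-Y(\vartheta).
$$

Let $Y_N$ be the same expression with $N^{-1}\sum_{\mathcal K}$ in place of the $k$ integral. Inserting the kernel of $g^*$ and using antisymmetry in $t,s$, we find $\langle g^*(\theta),A'\rangle=Y_N(\vartheta)$. As $Y_N$ is odd,

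$$
\langle g^*(\theta),A'-A\rangle=\langle g^*(\theta'),A'-A\rangle=Y_N(\vartheta). \tag{12}
$$

Moreover $Y_N\to Y$ for every path, with a bound independent of $N$, $D$ and the path.

At order four or five, $M$ is quadratic. Its derivative along a segment is then linear, so the trapezoid rule is exact:

$$
M(A')-M(A)=\tfrac12\big\langle g(\theta)+g(\theta'),\,A'-A\big\rangle . \tag{13}
$$

Suppose that $N\chi^2$ is bounded. The left side tends to $X(\vartheta)$ in mean square. With $g^*$ in place of $g$, the right side would tend to $Y(\vartheta)$. Also

$$\|A\|^2=\|A'\|^2\longrightarrow\rho^2:=\int_0^\pi\|K_k\|_{\rm HS}^2\,\frac{dk}{2\pi}.$$

Subtracting (12) from (13) thus gives $\mathbb E\,\Gamma^2\le4\rho^2\,\mathbb E\|g-g^*\|^2+o(1)$. By (5),

$$
\liminf Ne_5\ge V+\frac{\mathbb E\,\Gamma^2}{4\rho^2}. \tag{14}
$$

Now $X(\vartheta)$ is Gaussian with variance $4D\|\varphi\|_2^2$, whereas $Y$ is bounded. Hence $\mathbb E\,\Gamma^2>0$ for every $D>0$, and $\mathbb E\,\Gamma^2\ge cD$ for large $D$. This proves the lower bounds in (c).

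The function $Y_N$ is the mean response of the correlator with kernel $g^*(0)$, which is matched to small displacements, and $-\Gamma$ is its limiting systematic error. So the kind of error that produces the floor in Ref. [3] returns at fourth order, as an excess in the coefficient of $1/N$.

### 5.2 Construction

*Weights.* Call a real function $w(t,s;k)$ on $\bar\Omega\times[-\pi,\pi]$ *admissible* if it is smooth, odd in $k$, zero near $k=\pm\pi$, and satisfies

$$
\int_\Omega W\theta_{ts}=X(\theta)\ \text{ for all continuous }\theta,\qquad\text{where } W(t,s)=\int_{-\pi}^\pi k\,w\,\frac{dk}{2\pi}. \tag{15}
$$

Fix an odd $w_0\in C_c^\infty(-\pi,\pi)$ with $\int kw_0\,dk/2\pi=1$ and $\int k^3w_0\,dk=0$. For any $f$ of mean zero, $T^{-1}\int_\Omega f_{ts}\theta_{ts}=(f,\theta)$. Hence

$$w^{(4)}=T^{-1}\psi_{ts}\,w_0(k)$$

is admissible.

The function $w^*=k\,\eta^*_{ts}K_k(u)R_k(t,s)$ satisfies (15), because $J\eta^*=\psi$. It is an $L^2$ limit of admissible weights. To see this, approximate it by a smooth odd $w$ that vanishes near $\pm\pi$. The defect in (15) is then $(f,\theta)$, where $f$ is smooth, has mean zero, and is small in $L^2$. Adding $T^{-1}f_{ts}w_0(k)$ removes the defect.

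For admissible $w$ put

$$
r_{ts}(y)=\int_{-\pi}^\pi w(t,s;k)\,\frac{\sin ky}{y}\,\frac{dk}{2\pi}.
$$

Here the subscripts simply label the pair of times. This function is even, with $r_{ts}(0)=W(t,s)$. Its Fourier transform, $\int_k^\pi w\,dk'$ for $|k|\le\pi$, is smooth and supported in a fixed compact subset of $(-\pi,\pi)$. For $w^{(4)}$ we also have $r_{ts}''(0)=0$.

*Cells.* Divide $[0,T]$ into bins of length $\delta=T/\lceil N^{2/5}\rceil$. A cell $c=I\times I'$ is a product of two distinct bins, with $I$ later than $I'$. Define

$$
z_k^c=\delta^{-2}\int_c\frac{U_k(t)\bar U_k(s)}{K_k(t-s)}\,dt\,ds .
$$

The exponential factorizes on $c$, so $z^c_k$ is a product of two linear measurements. Its conditional mean is $\int e^{ikx}\mu_c(dx)$, where $\mu_c$ is the distribution of $\theta_{ts}$ for $(t,s)$ uniform in $c$.

Let $\bar x_c$ be the mean of $\mu_c$, and let $o_c$ be the diameter of its support. Then $\mathbb E\,o_c^p\le C_p\delta^{p/2}$ for every $p\ge1$. The variable $Z=1+\sup|\theta_{ts}|$ has all moments finite. Let $r_c$ be the average of $r_{ts}$ over $c$.

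*Cutoff.* Choose a real Schwartz function $h$ with compactly supported Fourier transform and $h(x)=1+O(x^{100})$. To obtain one, take any such band-limited function with value one at zero, and multiply it by a Taylor polynomial of its reciprocal. Put $\Lambda=N^{1/100}$ and $h_\Lambda(x)=h(x/\Lambda)$. On the support of $\mu_c$,

$$|h_\Lambda-1|\le CZ^{100}/N. \tag{16}$$

*Estimators.* Following Section 2, define

$$
\begin{aligned}
G^c_1&=r_c(0)\,x_1\;h_\Lambda(x_1),\\
G^c_2&=x_1\,r_c(x_1-x_2)\;h_\Lambda(x_1)h_\Lambda(x_2),\\
G^c_3&=-x_3\,r_c(x_1-x_2)\;h_\Lambda(x_1)h_\Lambda(x_2)h_\Lambda(x_3).
\end{aligned}
$$

For large $N$, the transforms $\hat G^c_p(k)=\int G_p^c(x)e^{-ik\cdot x}dx$ are supported in $(-\pi,\pi)^p$. They and their first derivatives are $O(\Lambda^5)$. Set

$$
\Phi_p=\sum_c\delta^2N^{-p}\sum_{\substack{k_1,\dots,k_p\in\pm\mathcal K\\ |k_i|\ \rm distinct}}\hat G^c_p(k_1,\dots,k_p)\,z^c_{k_1}\cdots z^c_{k_p}.
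$$

This is a real polynomial of order $2p$. Our fourth-order estimator is $\Phi_2$ with $w=w^{(4)}$. Our sixth-order estimator is $\Phi_1+\Phi_2+\Phi_3$, with a fixed admissible $w$ close to $w^*$.

We shall repeatedly use the Riemann sum bound. A sum over distinct $|k_i|$, normalized as above, differs from the integral with measure $dk/(2\pi)^p$ by at most $C/N$ times the $C^1$ norm of the integrand.

### 5.3 Systematic error

Distinct modes are conditionally independent, so

$$
\mathbb E[\Phi_p|\theta]=\sum_c\delta^2\int G_p^c\,d\mu_c^{\otimes p}+O(\Lambda^5Z/N).
$$

By (16), dropping the cutoffs changes this by $O(Z^{101}/N)$. At sixth order, the contribution of one cell is then $\delta^2$ times

$$
r_c(0)\bar x_c+\iint\big[r_c(x_1-x_2)-r_c(0)\big](x_1-\bar x_c)\,d\mu_c\,d\mu_c=r_c(0)\bar x_c+O(o_c^3),
$$

since $r_c$ is even. At fourth order it is $\delta^2$ times $r_c(0)\bar x_c+O(Zo_c^4)$, since also $r_c''(0)=0$.

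The function $W$ is Lipschitz, and $r_c(0)$ is its average on $c$. Thus

$$\delta^2r_c(0)\bar x_c=\int_cW\theta_{ts}+O(\delta^3o_c).$$

The part of $\Omega$ not covered by cells has area $O(\delta)$, and there $\theta_{ts}$ has root-mean-square size $O(\delta^{1/2})$. Summing over cells and using (15), we find for both estimators

$$
\beta=O(\delta^{3/2}+\Lambda^5/N)=O(N^{-3/5}). \tag{17}
$$

The systematic error therefore contributes $o(1/N)$ to $\chi^2$.

### 5.4 Random error

Condition on $\theta$, write each $z_k^c$ as its mean plus a fluctuation, and expand the products. Terms whose fluctuations involve different sets $\{|k_i|\}$ are orthogonal.

*Two or three fluctuations.* A combination $\sum_c\alpha_cz_k^c$ is a quadratic form in $U_k$ whose kernel has squared Hilbert–Schmidt norm at most $C\delta^{-2}\sum_c|\alpha_c|^2$. So the covariance matrix of $(z_k^c)_c$ has norm at most $C\delta^{-2}$.

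For a product of $j$ independent fluctuations, the covariance matrix over cells is the entrywise product of $j$ such matrices. This is a principal submatrix of their tensor product, so its norm is at most $C\delta^{-2j}$. There are $O(N^j)$ choices of modes and $O(\delta^{-2})$ cells, and each coefficient is $O(\delta^2N^{-j}\Lambda^5)$. The total variance is therefore at most

$$
C\Lambda^{10}N^{-j}\delta^{2-2j}=O(N^{-11/10})\qquad(j=2,3). \tag{18}
$$

*One fluctuation.* These terms make up a centered quadratic form of type (4). Its conditional variance is $\|\tilde g\|_\theta^2/N$, where $\tilde g$ vanishes off the cells and, on the cell $c$,

$$
\overline{\tilde g_k}\,K_k=\hat H^c(k)+O(\Lambda^5Z/N).
$$

Here $H^c(y)$ is obtained by setting one argument of $G_p^c$ equal to $y$, integrating the others against $\mu_c$, and summing over the choice of argument and over the terms $p$ present. With $d\mu'=h_\Lambda\,d\mu_c$, the contributions are

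$$
\begin{aligned}
H_2^c&=h_\Lambda(y)\int(y+x)\,r_c(y-x)\,d\mu'(x),\\
H_1^c+H_3^c&=y\,h_\Lambda(y)\Big[r_c(0)-\iint r_c(x_1-x_2)\,d\mu'd\mu'\Big]-2h_\Lambda(y)\int x\,d\mu'\int r_c(y-x)\,d\mu'(x).
\end{aligned}
$$

The square bracket is $O(o_c^2+Z^{100}/N)$, while $\|yh_\Lambda\|_2=O(\Lambda^{3/2})$. Since $\Lambda^{3/2}\delta\to0$, that term tends to zero in mean square, uniformly over cells.

The other terms have $L^2(dy)$ norm at most $CZ$. For a fixed path and fixed $(t,s)$, the support of $\mu_c$ shrinks to $\theta_{ts}$, the function $r_c$ tends to $r_{ts}$ in Schwartz space, and $h_\Lambda\to1$ boundedly. By dominated convergence, $H^c\to H$ in $L^2(d\mathbb P\,dt\,ds\,dy)$, where

$$
H(y)=\begin{cases}(y+\theta_{ts})\,r_{ts}(y-\theta_{ts})&\text{at fourth order},\\[2pt] (y-\theta_{ts})\,r_{ts}(y-\theta_{ts})&\text{at sixth order}.\end{cases}
$$

Define $g^\infty$ by $\overline{g^\infty_k}\,K_k=\hat H(k)$. Apply Plancherel's theorem and the Riemann sum bound to $|\hat H^c-\hat H|^2$; the error in the latter is $O(\Lambda^{10}Z^C/N)$. This gives $\mathbb E\|\tilde g-g^\infty\|^2\to0$. Together with (17) and (18),

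$$
N\chi^2=\mathbb E\|g^\infty\|_\theta^2+o(1). \tag{19}
$$

At fourth order, (19) gives

$$\limsup N\chi^2\le C\int_\Omega\big(1+\mathbb E\,\theta_{ts}^2\big)\le C(1+D).$$

The constant is independent of $D$, since $w^{(4)}$ is. This completes the proof of (c).

At sixth order, the definition of $r_{ts}$ gives $\hat H=-iw\,e^{-ik\theta_{ts}}$. So $g_k^\infty=iw\,e^{ik\theta_{ts}}/K_k$, which is exactly $g^*_k$ when $w=w^*$. Hence

$$
\limsup Ne_6\le\big(\sqrt V+C\|w-w^*\|_2\big)^2,
$$

with $C$ independent of $w$. Letting $w\to w^*$ and using (6) proves (d). This completes the proof of the theorem.

## 6 Consequences for Experiment

### 6.1 Superposed scenes

Potters and Bialek left open the problem of finding a qualitative signature of the higher-order terms in the response to a chosen stimulus (Ref. [3], Section 5.4). The argument of Section 5.1 supplies one.

Superpose two independent scenes drawn from the ensemble to which the estimator is adapted. Let them move along $\theta$ and $\theta'$ and carry fractions $1-\lambda$ and $\lambda$ of the contrast power. The data are then Gaussian with covariance $1+(1-\lambda)A+\lambda A'$, so the mean response is

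$$F(\lambda)=M\big((1-\lambda)A+\lambda A'\big).$$

For any correlator, $F$ is a straight line. At fourth order it is a parabola.

Now take any sequence of polynomial estimators with $N\chi^2\to V$. By (3), (5) and (12), in mean square over the two Brownian trajectories,

$$
F(0)\to X(\theta),\qquad F(1)\to X(\theta'),\qquad F'(0)\to Y(\vartheta),\qquad F'(1)\to Y(\vartheta).
$$

The two end slopes agree, and they stay bounded however large the total rise $X(\vartheta)$ may be. When the two smoothed velocities differ greatly, the response must therefore be shallow at both ends and steep somewhere between.

At sixth order $F$ is a cubic, and these four values determine it. *Every* asymptotically optimal sequence of sixth-order estimators has the limiting response

$$
F(\lambda)=X(\theta)+\lambda X(\vartheta)-\lambda(1-\lambda)(1-2\lambda)\,\Gamma .
$$

For large $|X(\vartheta)|$, this curve, normalized to run from zero to one, approaches $3\lambda^2-2\lambda^3$, with no free parameters.

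### 6.2 Summary

In this model, the best nearest-neighbor correlator has error of order $N^{-2/5}$. Longer connections bring the exponent toward one, but cannot remove a factor $(\log N/\log\log N)^3$. Products of four signals restore the $1/N$ law, and products of six reach the physical limit. Six is necessary because an optimal response to superposed scenes needs a cubic in the covariance, which is itself quadratic in the receptor signals.

We have bounded the fourth-order coefficient, but have not determined it. All the statements are limits at a fixed time window and fixed statistics, and we make no claim about their accuracy at the size of a real eye. The assumption on $S$ excludes spectra that vanish or diverge at $k=0$, including exactly scale-invariant ones. Finally, our higher-order estimators multiply correlations after pooling them across the eye. We have not shown that a sum of strictly local sixth-order detectors can do as well.

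## Appendix

Here we prove (10), using standard properties of the Legendre polynomials $\mathcal L_j$ [14]. We have $P_j(k)=\sqrt{2j+1}\,\mathcal L_j(k/\pi)$. The coefficients of $\mathcal L_j$ are at most $C^j$, and $|\mathcal L_j|\le1$ and $|\mathcal L_j'|\le j^2$ on $[-1,1]$. These facts give the bounds on $q_m$ quoted in Section 4.3.

For even $j$, $P_j'(0)=0$. For odd $j$, we have $\mathcal L_j'(0)=j\mathcal L_{j-1}(0)$ and $\mathcal L_{j-1}(0)^2\sim2/(\pi j)$, so $P_j'(0)^2\sim4j^2/\pi^3$. Summing over odd $j\le m$ gives $\kappa_m\sim2m^3/(3\pi^3)$.

The Christoffel–Darboux formula reads

$$
(k-y)\sum_{j\le m}P_j(k)P_j(y)=\alpha_m\big[P_{m+1}(k)P_m(y)-P_m(k)P_{m+1}(y)\big],\qquad 0<\alpha_m\le\pi .
$$

Differentiating in $y$ at zero gives

$$
k\,q_m(k)=\sum_{j\le m}P_j(0)P_j(k)+\alpha_m\big[P_m'(0)P_{m+1}(k)-P_{m+1}'(0)P_m(k)\big].
$$

Since $P_j(0)=O(1)$ and $P_j'(0)=O(j)$, orthonormality yields $\int k^2q_m^2\,dk=O(m^2)=o(\kappa_m)$. The probability measure $2\kappa_m^{-1}q_m^2\,dk/2\pi$ on $[0,\pi]$ thus has second moment tending to zero. For $m\le\log N$, replacing the integral by the sum over $\mathcal K$ changes its mass and second moment by $O(m^C/N)=o(1)$. This proves (10).

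## References

[1] B. Hassenstein and W. Reichardt (1956). Systemtheoretische Analyse der Zeit-, Reihenfolgen- und Vorzeichenauswertung bei der Bewegungsperzeption des Rüsselkäfers *Chlorophanus*, *Z. Naturforsch.* **11b**, 513–524.

[2] T. Poggio and W. Reichardt (1976). Visual control of orientation behavior in the fly. Part II, *Q. Rev. Biophys.* **9**, 377–438.

[3] M. Potters and W. Bialek (1994). Statistical mechanics and visual signal processing, *J. Phys. I France* **4**, 1755–1775; arXiv:cond-mat/9401072.

[4] J. E. Fitzgerald, A. Y. Katsov, T. R. Clandinin and M. J. Schnitzer (2011). Symmetries in stimulus statistics shape the form of visual motion estimators, *Proc. Natl. Acad. Sci. USA* **108**, 12909–12914.

[5] J. E. Fitzgerald and D. A. Clark (2015). Nonlinear circuits for naturalistic visual motion estimation, *eLife* **4**, e09123.

[6] S. R. Sinha, W. Bialek and R. R. de Ruyter van Steveninck (2018). Optimal local estimates of visual motion in a natural environment, arXiv:1812.11878.

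[7] W. Bialek (2026). Optimization principles, revisited, arXiv:2611.14381.

[8] J. M. Beck, W. J. Ma, X. Pitkow, P. E. Latham and A. Pouget (2012). Not noisy, just wrong: The role of suboptimal inference in behavioral variability, *Neuron* **74**, 30–39.

[9] T. Schramm and A. S. Wein (2022). Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* **50**, 1833–1858.

[10] H. L. Van Trees (1968). *Detection, Estimation and Modulation Theory. Part I* (Wiley, New York).

[11] T. Gasser, H.-G. Müller and V. Mammitzsch (1985). Kernels for nonparametric curve estimation, *J. R. Statist. Soc. B* **47**, 238–252.

[12] S. Janson (1997). *Gaussian Hilbert Spaces* (Cambridge University Press, Cambridge).

[13] W. Hoeffding (1948). A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* **19**, 293–325.

[14] G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, Providence).
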